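\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\par\smallskip}
\newcommand{\stm}[1]{\medskip\noindent\textbf{\emph{#1}} : }
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{The Likelihood Gain of Superfluous Experts in a Mixture of Smooth Multilayer Perceptrons of Unlimited Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized likelihood is the usual way to count the regimes in a Gaussian mixture of autoregressive perceptrons. We study it when the number of hidden units is free and only the Sobolev norm of each expert is bounded. The inputs are $d$ lags clipped to a bounded window, and the Sobolev order is $sd$ with $s>1/2$. We assume that the true parameters are interior, that regimes of equal variance do not meet, and that the mixing weights have a small positive lower bound. For constant weights, we prove that $m-1\ge1$ superfluous experts raise the maximal log-likelihood by an amount of exact order $n^{\gamma_m}$, where
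\[
\gamma_m=\frac1{2s+1}\Big(1-\frac{2s}{4ms-1}\Big).
\]
Each further expert thus increases the exponent. With gates in a Sobolev ball, the order is $n^{1/(2s+1)}$ from the first superfluous expert on. These results give the minimal consistent penalties up to constants. For constant weights, a logarithmic penalty selects the largest number of experts allowed, while any fixed fraction of an Akaike-type penalty is consistent.
\end{abstract}

\section{Introduction}

A time series that alternates between several kinds of behaviour can be described by a mixture of autoregressions, with one expert for each regime. The weights of the experts are either constant or given by gates that depend on the past (Jacobs et al., 1991). Multilayer perceptrons are chosen as experts because, with enough hidden units, they approximate any smooth function. Yet the theory used to count the regimes keeps the dimension of the experts fixed.

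In that setting Olteanu and Rynkiewicz (2008), building on Keribin (2000) and Gassiat (2002), gave conditions under which superfluous experts raise the maximal log-likelihood by only $O_P(1)$. The penalty $\frac12p\log n$ for $p$ experts is then consistent. They asked for two extensions: gates, and a number of hidden units that is not fixed. Gated experts of finite dimension were treated by Olteanu and Rynkiewicz (2011) and, for least squares, by Mendes (2026). For location mixtures, Gassiat and van Handel (2013) showed that the minimal strongly consistent penalty has order $\log\log n$. For nonparametric experts there are results on identifiability and estimation (Kitamura and Laage, 2018; Aragam and Yang, 2023), and Huang, Li and Wang (2013) proposed a BIC based on effective degrees of freedom. We know of no result giving the order of the likelihood ratio between two mixtures of nonparametric experts.

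We find this order, with and without gates, for experts of unlimited width in a Sobolev ball, under assumptions (A1)--(A3) below. In a regular nonparametric model, one more unknown function raises the log-likelihood by about its effective dimension (Fan, Zhang and Zhang, 2001), which here is $N=n^{1/(2s+1)}$. One might therefore expect a gain of order $N$, or of order $1$ as in the parametric theory. With gates the answer is $N$. With constant weights it is neither, and the exponent depends on the number of superfluous experts.

The following heuristic explains why. Replace one regime by $m$ parallel copies, placed at $h$ times the nodes of the Gauss--Hermite rule, and lower the noise variance by $h^2$. The law changes only by $h^{2m}$, at a cost $nh^{4m}$ in log-likelihood. Now let the spacing of the copies vary slightly with the input. The conditional variance becomes a new function that can be fitted to the noise. Its amplitude is proportional to $h$, which makes its effective dimension $Nh^{1/s}$. The balance $nh^{4m}=Nh^{1/s}$ gives $n^{\gamma_m}$. We prove that this gain is attained and that no other use of the experts does better in order.

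The exchange between spread of the means and noise variance comes from the heat equation. It is a known degeneracy of parametric normal mixtures (Chen and Li, 2009; Ho and Nguyen, 2016). The order $2m$ in Lemma 2 is that of the Ho--Nguyen conjecture, settled by Zhang and Zhang (2026); we derive the form we need by the zero-counting argument of Kalai, Moitra and Valiant (2010). The use of Gaussian quadrature in mixtures follows Lindsay (1989) and Wu and Yang (2020). The norms of Section 3 come from the theory of smoothing splines (Cox and O'Sullivan, 1990).

Section 2 gives the model and the results. Section 3 expands the likelihood around the best fit with the true number of experts. Sections 4 and 5 treat constant weights and gates. Examples and open questions follow.

\section{Penalized-likelihood estimate for the number of experts of unlimited width}

\head{The model and its regularity conditions}

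Fix a number of lags $d\ge1$ and a window $[-L,L]$. Let $X_t\in Q=[-L,L]^d$ be the vector $(Y_{t-1},\dots,Y_{t-d})$ with each coordinate clipped to the window. Let $H$ be the Sobolev space $H^{sd}(Q)$, where $s>1/2$ is real. This is the whole range in which $H$ consists of continuous functions. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for its norm and inner product; any equivalent Hilbert norm may be used.

Let $\varphi_v$ be the centered Gaussian density of variance $v$. Fix $R>0$, $\eta>0$ and $0<v_-<v_+$. The class $\cG_p$ consists of the conditional densities
\[
g(y\mid x)=\sum_{i=1}^p\pi_i\,\varphi_{v_i}\big(y-F_i(x)\big)
\]
with $\|F_i\|\le R$, $v_i\in[v_-,v_+]$, $\pi_i\ge\eta$ and $\sum_i\pi_i=1$. We consider two cases.
\begin{itemize}
\item \emph{Constant weights}: the $\pi_i$ are numbers.
\item \emph{Gates}: the $\pi_i$ are functions of $x$ with $\|\pi_i\|\le R'$, for a fixed $R'$.
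\end{itemize}
Perceptrons with one hidden layer of hyperbolic tangents are dense in $H$ (Hornik, Stinchcombe and White, 1990). The supremum of the likelihood over $\cG_p$ is therefore unchanged if each $F_i$ must be such a perceptron, with any finite number of hidden units. Some bound has to replace the bound on the width, since a wide enough network interpolates arbitrary values at distinct inputs.

We observe a stationary series in which the density of $Y_t$ given the past is $g^0(\cdot\mid X_t)$. Here $g^0\in\cG_{p_0}$ has parameters $(\pi_j^0,F_j^0,v_j^0)_{j\le p_0}$. Let $P>p_0$ be the largest number of experts considered.

The Gauss--Hermite rule with $m$ nodes is the law with $m$ atoms that has the same first $2m-1$ moments as $\mathcal N(0,1)$. Let $q_*\le1/P$ be the smallest weight occurring in the rules with at most $P$ nodes. Our assumptions are the following.

\medskip
\textbf{(A1)} For all $j$, $\|F_j^0\|<R$ and $v_-<v_j^0<v_+$. With gates, also $\|\pi_j^0\|<R'$.

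\textbf{(A2)} For every $x\in Q$, the pairs $(F_j^0(x),v_j^0)$, $j\le p_0$, are distinct.

\textbf{(A3)} $\eta<q_*\min_{j,x}\pi_j^0(x)$.
\medskip

Under (A2), regimes with different variances may cross freely. Assumption (A3) leaves room to split a true regime. In particular $g^0\in\cG_p$ for $p_0\le p\le P$.

\head{The criterion}

Put $l_n(g)=\sum_{t=1}^n\log g(Y_t\mid X_t)$. The estimate $\hat p$ maximizes
\[
T_n(p)=\sup_{\cG_p}l_n-a_n(p),\qquad 1\le p\le P .
\]
Its behaviour is governed by
\[
\Lambda_n(p)=\sup_{\cG_p}l_n-\sup_{\cG_{p_0}}l_n .
\]
We write \emph{whp} for ``with probability tending to one''. The letters $c,C$ denote positive deterministic constants, independent of $n$, which may depend on $g^0$ and on the classes. The stationary law of $X_t$ is $\mu$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$.

\head{Order of the likelihood ratio and convergence of the estimate}

\stm{Theorem 1}\emph{Assume (A1)--(A3), with constant weights. Let $p_0<p\le P$, $m=p-p_0+1$ and}
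\[
\gamma_m=\frac1{2s+1}\Big(1-\frac{2s}{4ms-1}\Big).
\]
\emph{Then, whp,}
\[
c\,n^{\gamma_m}\le\Lambda_n(p)\le C\,n^{\gamma_m}.
\]
\emph{Moreover, whp, a maximum likelihood estimator in $\cG_p$ places $m$ experts near a single true regime and one near each of the others, and}
\[
c\,n^{-(1-\gamma_m)/(4m)}\le\max_i\min_j\|\hat F_i-F_j^0\|_2\le C\,n^{-(1-\gamma_m)/(4m)} .
\]

\stm{Theorem 2}\emph{Assume (A1)--(A3), with gates. For $p_0<p\le P$, whp,}
\[
c\,n^{1/(2s+1)}\le\Lambda_n(p)\le C\,n^{1/(2s+1)}.
\]

\stm{Corollary}\emph{Assume (A1)--(A3) and let $a_n(p)=p\,b_n$ with $0\le b_n=o(n)$. There are constants $c,C$ with the following properties.}
\begin{itemize}
\item \emph{With constant weights, put $\gamma=\gamma_{P-p_0+1}$. If $b_n\ge Cn^\gamma$, then $\hat p=p_0$ whp. If $b_n\le cn^\gamma$, then $\hat p=P$ whp.}
\item \emph{With gates, put $\gamma=1/(2s+1)$. If $b_n\ge Cn^\gamma$, then $\hat p=p_0$ whp. If $b_n\le cn^\gamma$, then $\hat p>p_0$ whp.}
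\end{itemize}

\head{Proof of the Corollary}

Lemma 3 below shows that $\hat p\ge p_0$ whp. For $p>p_0$, apply the theorems to $T_n(p)-T_n(p_0)=\Lambda_n(p)-(p-p_0)b_n$. With constant weights $\gamma_m$ is strictly increasing in $m$, so $\Lambda_n(P)-\Lambda_n(p)\ge cn^\gamma$ whp for $p_0\le p<P$. This gives $\hat p=P$ when $b_n/n^\gamma$ is small enough.\fin

\section{Expansion of the likelihood}

This section covers both cases. We use throughout
\[
N=n^{1/(2s+1)},\qquad \eps=N^{-s}=\sqrt{N/n},\qquad \omega=\eps\sqrt N\to0 ,
\]
and, for $M\ge1$, the Hilbert norm
\[
|f|_M^2=\|f\|_2^2+M^{-2s}\|f\|^2 .
\]

\head{Bounds on the noise}

Let $\mathcal A_t$ be the past up to time $t$. Consider Lebesgue measure on $[-L,L]$ with unit masses added at the endpoints. Given $\mathcal A_{t-1}$, the clipped value of $Y_t$ has a density between $c$ and $C$ with respect to this measure. Iterating $d$ times gives three facts.
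\begin{itemize}
\item In the interior of $Q$, $\mu$ has a Lebesgue density between $c$ and $C$.
\item The law of $X_t$ given $\mathcal A_{t-d-1}$ lies between $c\mu$ and $C\mu$.
\item The chain $(X_t,Y_t)$ satisfies Doeblin's condition, so it is geometrically $\phi$-mixing (Doukhan, 1994). Hence, for every square-integrable $b$,
\begin{equation}\label{var}
\operatorname{Var}\sum_{t=1}^nb(X_t,Y_t)\le Cn\,\E b^2 .
\end{equation}
\end{itemize}
We also use the classical inequalities
\begin{align}
\|f\|_\infty&\le C\|f\|_2^{1-1/(2s)}\|f\|^{1/(2s)}\le C\sqrt M\,|f|_M,\label{gn}\\
\|f_1f_2\|&\le C\big(\|f_1\|_\infty\|f_2\|+\|f_2\|_\infty\|f_1\|\big).\label{prod}
\end{align}
Inequality \eqref{prod} then holds with $|\cdot|_M$ in place of $\|\cdot\|$, uniformly in $M$. A fixed smooth function of finitely many elements of $H$ belongs to $H$, with a norm that is bounded on bounded sets. For the product and composition estimates see Bahouri, Chemin and Danchin (2011, Section 2.8); they pass to $Q$ by Stein's extension operator. Closed balls of $H$ are compact for the uniform norm.

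Write $\Sigma_n(b)=\sum_{t=1}^n\big(b(X_t,Y_t)-\E b\big)$.

\stm{Lemma 1}\emph{Let $M=M_n\to\infty$, and let $b(x,y)$ be a fixed function such that $\E(b^4\mid X_t)$ is bounded.}

\emph{(i) $\sup_{|f|_M\le1}|\Sigma_n(fb)|=O_P(\sqrt{nM})$.}

\emph{(ii) If $\E(b\mid X_t)=0$, this supremum is at most $C\sqrt{nM}$ whp.}

\emph{(iii) Suppose in addition that $\E(b^2\mid X_t)$ is bounded away from zero, and fix a cube $Q'\subset Q$. Whp there is $f$ supported in $Q'$ with $\|f\|_2=1$, $|f|_M\le C$ and $\Sigma_n(fb)\ge c\sqrt{nM}$.}

\emph{The constants do not depend on the sequence $M$.}

\head{Proof of Lemma 1}

Let $(\psi_k)$ be an orthonormal basis of $(H,|\cdot|_M)$. The squared supremum is $\sum_k\Sigma_n(\psi_kb)^2$. By \eqref{gn},
\begin{equation}\label{fam}
\sum_k\psi_k(x)^2\le CM,\qquad \Big\|\sum_ka_k\psi_k\Big\|_2^2\le\sum_ka_k^2 .
\end{equation}
Thus (i) follows from \eqref{var}.

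Let $b$ be conditionally centered. We claim that every family satisfying \eqref{fam} obeys
\begin{equation}\label{conc}
\sum_k\Sigma_n(\psi_kb)^2=n\,\E\Big(b^2\sum_k\psi_k^2\Big)+o_P(nM).
\end{equation}
Put $b_t=b(X_t,Y_t)$ and $\Pi(x,x')=\sum_k\psi_k(x)\psi_k(x')$. Then $|\Pi|\le CM$ and $\int\Pi(x,x')^2\mu(dx)\le CM$. The left side of \eqref{conc} equals
\[
\sum_tb_t^2\,\Pi(X_t,X_t)+2\sum_tb_t\sum_{u<t}b_u\Pi(X_t,X_u).
\]
The first sum has the stated mean and variance at most $CnM^2$.

The second is a martingale. In its inner sum, the terms with $u\ge t-d$ have second moment at most $CM^2$. For the other terms, condition on $\mathcal A_{t-d-1}$. Their sum has second moment at most
\[
C\int\E\Big(\sum_{u<t-d}b_u\Pi(x,X_u)\Big)^2\mu(dx)\le CnM .
\]
The martingale therefore has variance $O(nM^2+n^2M)=o(n^2M^2)$. This proves \eqref{conc}, and (ii) follows.

For (iii), divide $Q'$ into $\lceil M^{1/d}\rceil^d$ equal cubes. Place a rescaled copy $\psi_k$ of a fixed smooth bump inside each, normalized in $L^2(\mu)$. This family satisfies \eqref{fam}, and the mean in \eqref{conc} is at least $cnM$. Take $f=\sum_ka_k\psi_k$, where $(a_k)$ is the unit vector proportional to $(\Sigma_n(\psi_kb))$. The Sobolev norm of $f$ of integer order $l$ is at most $CM^{l/d}$, so $\|f\|\le CM^s$ by interpolation.\fin

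\head{Clusters of experts and their cumulants}

\stm{Lemma 2}\emph{Consider at most $m$ weights $q_i\ge\eta$ with sum one, and real numbers $a_i,b_i$. Define $\chi_k$ and $u$ by}
\[
\log\sum_iq_ie^{a_iz+b_iz^2/2}=\sum_{k\ge1}\chi_kz^k,\qquad u=\max_i\max\big(|a_i|,|b_i|^{1/2}\big).
\]
\emph{If $u$ is bounded by a fixed constant, then $u^{2m}\le C\max_{k\le2m}|\chi_k|$.}

\head{Proof of Lemma 2}

It suffices to prove $u\le C\max_{k\le2m}|\chi_k|^{1/k}$. By homogeneity and compactness, we need only exclude that $u=1$ and $\chi_1=\dots=\chi_{2m}=0$. In that case the function
\[
f=\sum_iq_i\varphi_{2+b_i}(\cdot-a_i)-\varphi_2
\]
is orthogonal to all polynomials of degree at most $2m$. It is not zero, because finite normal mixtures are identifiable (Teicher, 1963). So it has at least $2m+1$ sign changes, and these survive a small perturbation that makes all the variances distinct. But a nontrivial linear combination of $m+1$ Gaussian densities with distinct variances has at most $2m$ zeros (Kalai, Moitra and Valiant, 2010).\fin

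Call $g\in\cG_p$ \emph{near} if its experts are partitioned into nonempty clusters $I_1,\dots,I_{p_0}$ such that
\[
\|F_i-F_j^0\|_\infty\le u_0,\qquad |v_i-v_j^0|\le u_0^2\qquad(i\in I_j).
\]
The constant $u_0\le1$ is fixed in the proof of Proposition 1. Put $w_j=\sum_{i\in I_j}\pi_i$, and $q_i=\pi_i/w_j$ for $i\in I_j$.

\stm{Lemma 3}\emph{For $p<p_0$, $\sup_{\cG_p}l_n\le l_n(g^0)-cn$ whp. For $p\ge p_0$, a maximum likelihood estimator is near whp. Its differences $F_i-F_j^0$, $v_i-v_j^0$ ($i\in I_j$) and $w_j-\pi_j^0$ tend to zero uniformly on $Q$, in probability.}

\head{Proof of Lemma 3}

The parameter set is compact for the uniform norm. The function $\log g$ is continuous in the parameter and bounded by $C(1+y^2)$. By the uniform ergodic theorem, $l_n/n$ converges uniformly to $\E\log g$. This limit is smaller than $\E\log g^0$ unless $g(\cdot\mid x)=g^0(\cdot\mid x)$ for almost all $x$, and hence for all $x$.

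In the latter case, identifiability and $\pi_i\ge\eta$ show that each pair $(F_i(x),v_i)$ equals some $(F_j^0(x),v_j^0)$. By (A2), continuity and the connectedness of $Q$, the index $j$ does not depend on $x$. Every $j$ occurs, with total weight $\pi_j^0$. Both claims now follow from compactness.\fin

Fix an integer $r\ge2$ with $n\omega^{r+1}\to0$, and put $k_0=2P(r+1)$. To a near $g$ we attach a vector of functions $W(g)=(W_{jk})$, with $1\le j\le p_0$ and $0\le k\le k_0$. It is defined by $W_{j0}=w_j-\pi_j^0$ and
\begin{equation}\label{cum}
\sum_{k\ge1}W_{jk}z^k=\log\sum_{i\in I_j}q_i\exp\Big((F_i-F_j^0)z+(v_i-v_j^0)\frac{z^2}2\Big).
\end{equation}
With $\bar F_j=\sum_{I_j}q_iF_i$ and $D_i=F_i-\bar F_j$, this gives
\[
W_{j1}=\bar F_j-F_j^0,\qquad W_{j2}=\frac12\Big(\sum_{I_j}q_i(v_i+D_i^2)-v_j^0\Big).
\]
The vector $W(g)$ belongs to the space $\cW$ of vectors with coordinates in $H$ and $\sum_jW_{j0}=0$. It satisfies $\|W(g)\|\le C$. We write $[f]_{jk}$ for the vector with $f$ in position $(j,k)$ and zeros elsewhere.

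When $p=p_0$, $W(g)$ lies in a \emph{linear} subspace $\cB$ of $\cW$. It is defined by the conditions that $W_{jk}=0$ for $k\ge3$, that $W_{j2}$ is constant and, for constant weights, that $W_{j0}$ is constant.

\head{The expansion}

Let $\varphi_j^{(k)}$ be the $k$-th derivative of $a\mapsto\varphi_{v_j^0}(y-a)$ at $a=F_j^0(x)$. Define the scores
\[
S_{j0}=\varphi_j^{(0)}/g^0,\qquad S_{jk}=\pi_j^0\varphi_j^{(k)}/g^0\quad(k\ge1).
\]
They are bounded by polynomials in $y$. For $A,A'\in\cW$ put
\[
Z(A)=\sum_{t=1}^n(S\cdot A)(X_t,Y_t),\qquad \cI(A,A')=\E\big[(S\cdot A)(S\cdot A')\big].
\]
For each $x$, the functions $\varphi_j^{(k)}$ are linearly independent. Indeed, their Fourier transforms are monomials times exponentials whose exponents are distinct by (A2). By compactness, $\E(SS^{\top}\mid X_t=x)$ is uniformly positive definite, so
\begin{equation}\label{info}
c\|A\|_2^2\le\cI(A,A)\le C\|A\|_2^2 .
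\end{equation}
On $\cW$ we may replace $S_{j0}$ by $S_{j0}-1$ in $S\cdot A$, which makes all scores conditionally centered. Lemma 1 then gives, for any sequence $M\to\infty$, whp,
\begin{equation}\label{Z}
|Z(A)|\le C\sqrt{nM}\,|A|_M\qquad(A\in\cW).
\end{equation}

\stm{Proposition 1}\emph{There is a random polynomial on $\cW$,}
\[
\Phi(W)=Z(W)-\frac n2\cI(W,W)+\Psi(W),\qquad \Psi(0)=0,\quad \Psi'(0)=0,
\]
\emph{with the following properties. In (a) and (b) the bounds are uniform over $|W|_N\le C_1\eps$, for any fixed $C_1$.}

\emph{(a) If $g$ is near and $W=W(g)$, then $l_n(g)-l_n(g^0)=\Phi(W)+o_P(1)$.}

\emph{(b) For all $A,A'\in\cW$,}
\[
|\Psi''(W)[A,A']|\le o_P(n)\,|A|_N|A'|_N,\qquad |\Psi'(W)A|\le O_P(N)\,\|A\| .
\]

\emph{(c) For $p\ge p_0$, a maximum likelihood estimator $\hat g$ satisfies, whp, $|W(\hat g)|_N\le C\eps$ and $l_n(\hat g)-l_n(g^0)\le CN$.}

\head{Proof of Proposition 1}

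Choose $\zeta>0$ so small that $G(y)=e^{(r+2)\zeta y^2}$ has a bounded conditional fourth moment. Let $u(x)$ be the largest of the numbers $|F_i(x)-F_j^0(x)|$ and $|v_i-v_j^0|^{1/2}$, $i\in I_j$. Lemma 2 gives $u(x)^{2P}\le C|W(x)|$.

By the heat equation, the $k$-th Taylor coefficient of
\[
z\mapsto\varphi_{v_j^0+bz^2}(y-F_j^0(x)-az)
\]
is $\varphi_j^{(k)}$ times the coefficient of $z^k$ in $e^{az+bz^2/2}$. Fix $u_0$ small enough in terms of $\zeta$. Then $g/g^0\ge ce^{-\zeta y^2}$, and Taylor's formula gives
\[
\frac g{g^0}-1=\sum_j\sum_{k\le k_0}P_{jk}(W)\frac{\varphi_j^{(k)}}{g^0}+O\big(u^{k_0+1}e^{\zeta y^2}\big).
\]
Here $P_{jk}(W)$ is the coefficient of $z^k$ in $(\pi_j^0+W_{j0})\exp(\sum_{l\ge1}W_{jl}z^l)-\pi_j^0$. The error is $O(|W|^{r+1}e^{\zeta y^2})$.

The Taylor remainder of order $r$ of $\log(1+a)$ is at most $|a|^{r+1}/\min(1,1+a)$. Therefore
\begin{equation}\label{point}
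\log\frac g{g^0}=\sum_{1\le|\alpha|\le r}W(x)^\alpha\,b_\alpha(x,y)+O\big(|W(x)|^{r+1}G(y)\big),
\end{equation}
where the $b_\alpha$ are fixed functions bounded by polynomials in $y$. Let $\Phi(W)$ be the sum over the sample of the polynomial in \eqref{point}.

The linear part of this polynomial is $S\cdot W$. Its quadratic part is $-\frac12(S\cdot W)^2$ plus a combination of the $\varphi_j^{(k)}/g^0$ with $k\ge1$, which are conditionally centered. Hence
\begin{equation}\label{psi}
\Psi(W)=\sum_{2\le|\alpha|\le r}\Sigma_n(W^\alpha b_\alpha)+n\sum_{3\le|\alpha|\le r}\E(W^\alpha b_\alpha).
\end{equation}
By Lemma 1(i), $|\Sigma_n(fb)|\le O_P(n\eps)|f|_N$ for all $f\in H$, when $b$ is $G$ or one of the $b_\alpha$.

(a) We have $\|W\|_\infty\le C\omega$ by \eqref{gn}. The errors in \eqref{point} thus add up to $O_P(n\omega^{r+1})=o_P(1)$.

(b) From \eqref{gn} and \eqref{prod},
\[
|f_1f_2|_N\le C\sqrt N\,|f_1|_N|f_2|_N,\qquad |f_1f_2|_N\le C|f_1|_N\|f_2\| .
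\]
In particular, multiplication by a coordinate of $W$ has norm at most $C\omega$ for $|\cdot|_N$. In the second derivative of \eqref{psi}, each empirical term is bounded by $O_P(n\eps\sqrt N)|A|_N|A'|_N$. Each expectation term keeps a factor $W$, so it is bounded by $Cn\omega\|A\|_2\|A'\|_2$. Both bounds are $O_P(n\omega)|A|_N|A'|_N$.

In the first derivative, each empirical term keeps a factor $W$, so it is bounded by $O_P(n\eps^2)\|A\|$. Each expectation term keeps two such factors, so it is bounded by $Cn\eps^2\|A\|_\infty$. Since $n\eps^2=N$, (b) follows.

(c) For any near $g$ we have $|W|_N\le\|W\|_2+C\eps$, and $|W^\alpha|_N\le C\|W\|_\infty|W|_N$ when $|\alpha|\ge2$. Bound $|W(x)|^{r+1}$ by $C\|W\|_\infty|W(x)|^2$. Then $\Psi(W)$ and the sum of the errors in \eqref{point} are both bounded by
\[
O_P(n)\,\|W\|_\infty\big(\|W\|_2^2+\eps^2\big).
\]
For $W=W(\hat g)$, Lemma 3 gives $\|W\|_\infty=o_P(1)$. By \eqref{info} and \eqref{Z}, whp,
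\[
0\le l_n(\hat g)-l_n(g^0)\le Cn\eps(\|W\|_2+\eps)-cn\|W\|_2^2 .
\]
This proves (c).\fin

\head{The best fit with the true number of experts}

The two maximal log-likelihoods must be compared with an error much smaller than $N$. We therefore move the center of the expansion to the fit with $p_0$ experts.

\stm{Proposition 2}\emph{Whp there is a near $g^*\in\cG_{p_0}$, with parameters $(\pi_j^*,F_j^*,v_j^*)$, such that $B^*=W(g^*)$ and the linear form $\cL=\Phi'(B^*)$ have the following properties.}

\emph{(a) $|B^*|_N\le C\eps$, and $|\cL(A)|\le Cn\eps|A|_N$ on $\cW$. Uniformly over near $g$ with $|W(g)|_N\le C_1\eps$, and with $A=W(g)-B^*$,}
\begin{equation}\label{main}
l_n(g)-\sup_{\cG_{p_0}}l_n=\cL(A)-\frac n2\cI(A,A)+o_P(n)|A|_N^2+o_P(1).
\end{equation}

\emph{(b) $\|F_j^*\|=R$, and $\cL([f]_{j1})=2\lambda_j\langle F_j^*,f\rangle$ for all $f\in H$, where $cN\le\lambda_j\le CN$. With constant weights, $\cL(B)=2\sum_j\lambda_j\langle F_j^*,B_{j1}\rangle$ for all $B\in\cB$.}

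\emph{(c) Each fixed cube $Q'\subset Q$ supports a function $f$ with $|f|_N\le C\eps$ and $\langle F_1^*,f\rangle=1$.}

\emph{(d) There are constants $C_2,\sigma_0>0$ such that, if $\langle F_1^*,f\rangle=0$ and $\|f\|\le\sigma\le\sigma_0$, then}
\[
\|F_1^*+f-C_2\sigma^2(F_1^*-F_1^0)\|\le R .
\]

\head{Proof of Proposition 2}

(a) Consider the $B\in\cB$ such that $\|B\|_2\le C_0\eps$ and $\|F_j^0+B_{j1}\|\le R$. With gates, require also $\|\pi_j^0+B_{j0}\|\le R'$. This set is compact for the uniform norm; let $B^*$ maximize $\Phi$ on it.

On this set $|B|_N\le\|B\|_2+C\eps$, so $\|B\|_\infty\to0$. By (A1) and (A3), for large $n$ each of its elements comes from a near density in $\cG_{p_0}$. If $C_0$ is large, it contains the vector of the maximum likelihood estimator whp. Hence
\[
\sup_{\cG_{p_0}}l_n-l_n(g^0)=\Phi(B^*)+o_P(1).
\]
Proposition 1(b) gives $|\Psi'(B)A|\le o_P(n\eps)|A|_N$ and $\Psi(B)=o_P(N)$ on this set. Since
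\begin{equation}\label{L}
\cL(A)=Z(A)-n\cI(B^*,A)+\Psi'(B^*)A,
\end{equation}
the bound on $\cL$ follows. Taylor's formula at $B^*$ gives \eqref{main}.

(b) and (c). On the same set,
\[
\Phi(B)\le Cn\eps(\|B\|_2+\eps)-cn\|B\|_2^2+o_P(N),
\]
with constants independent of $C_0$. For large $C_0$ this is negative when $\|B\|_2=C_0\eps$. As $\Phi(B^*)\ge0$, the constraint on $\|B\|_2$ is inactive. The first-order conditions for a maximum give the formulas for $\cL$ in (b), with $\lambda_j\ge0$, and $\lambda_j=0$ unless $\|F_j^*\|=R$. Next,
\[
2\lambda_jR\,(R-\|F_j^0\|)\le\cL([F_j^*-F_j^0]_{j1})\le CN ,
\]
so $\lambda_j\le CN$.

Apply Lemma 1(iii) with $b=S_{j1}$ and $M=TN$, where $T$ is a constant. By \eqref{L}, the resulting $f$ satisfies
\[
\cL([f]_{j1})\ge\big(c\sqrt T-C-o_P(1)\big)\,n\eps ,
\]
with $c,C$ independent of $T$. Fix $T$ large. Then $2\lambda_j\langle F_j^*,\eps f\rangle\ge N$ and $\|\eps f\|\le C$, so $\lambda_j\ge cN$. Also $\langle F_j^*,\eps f\rangle\ge c$, and rescaling $\eps f$ gives (c).

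(d) Put $\Delta=R-\|F_1^0\|$ and $\alpha=C_2\sigma^2$. For $\alpha\le1$ we have $\|F_1^*-\alpha(F_1^*-F_1^0)\|\le R-\alpha\Delta$. The squared norm in (d) is then at most
\[
R^2-\alpha R\Delta+4R\alpha\sigma+\sigma^2 .
\]
Take $C_2=2/(R\Delta)$ and $\sigma_0=\Delta/8$.\fin

\section{Mixtures with constant weights}

We first show that, at resolutions coarser than $N$, the form $\cL$ is no larger than pure noise, and that it is as large in the direction of a variance function.

\stm{Lemma 4}\emph{Assume constant weights, and let $M\to\infty$ with $M=o(N)$. Whp:}

\emph{(i) $|\cL(A)|\le C\sqrt{nM}\,|A|_M$ for all $A\in\cW$;}

\emph{(ii) there is $f\in H$ with $|f|_M\le C$ and $\cL([f]_{12})\ge c\sqrt{nM}$.}

\emph{The constants do not depend on the sequence $M$.}

\head{Proof of Lemma 4}

Let $A^\circ$ be the $\cI$-orthogonal projection of $A$ on the $L^2(\mu)$-closure of $\cB$. Write $A^\circ=A^c+A^1$, where $A^c$ collects the constant coordinates $(j,0)$ and $(j,2)$, and $A^1$ the coordinates $(j,1)$. By \eqref{info}, $|A^c|\le\|A^\circ\|_2\le C\|A\|_2$.

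Orthogonality to the directions $(j,1)$ means that $S\cdot A^1$ is the linear regression of $S\cdot(A-A^c)$ on $(S_{j1})_j$ under $g^0(\cdot\mid x)$. The regression coefficients of the scores are smooth functions of $(F_j^0(x))_j$ near the range of this vector, so they belong to $H$. Hence $A^\circ\in\cB$ and $\|A^\circ\|\le C\|A\|$. In particular $|A^\circ|_M\le C|A|_M$.

Since $\cI(B^*,A-A^\circ)=0$, equation \eqref{L} gives
\[
\cL(A)=Z(A-A^\circ)+\Psi'(B^*)(A-A^\circ)+\cL(A^\circ).
\]
By Propositions 1(b) and 2(b), the last two terms are bounded by
\[
O_P(N)\|A\|\le O_P(NM^s)\,|A|_M=o_P(\sqrt{nM})\,|A|_M .
\]
Here we used $NM^s=\sqrt{nM}\,(M/N)^{s-1/2}$. Now (i) follows from \eqref{Z}.

Let $\tilde S$ be the vector of residuals of the scores in the regression above. For $A=[f]_{12}$ with $\|f\|_2=1$,
\[
Z(A-A^\circ)=\Sigma_n(f\tilde S_{12})-\Sigma_n(\tilde S\cdot A^c).
\]
The last term is $O_P(\sqrt n)$, because $A^c$ is a bounded constant vector. The function $\tilde S_{12}$ is conditionally centered, and its conditional variance is bounded away from zero. Lemma 1(iii) gives (ii).\fin

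\head{Proof of Theorem 1}

Define $h$ by $h^{2m-1/(2s)}=\eps$, and put
\[
\delta=h^{2m},\qquad K=n\delta^2,\qquad \rho=\delta/\eps=h^{1/(2s)} .
\]
Then $h=n^{-(1-\gamma_m)/(4m)}$, and
\begin{equation}\label{scales}
K=N\rho^2=n^{\gamma_m},\qquad K^s=h/\eps,\qquad h=o(\rho),\qquad \delta\sqrt K=o(h^2).
\end{equation}
For the last relation, put $a=1/(2s)<1$ and note that $\delta\sqrt K=h^{2+(1-a)(2m-2-a)}$. Since $K\to\infty$ and $K=o(N)$, Lemma 4 applies with $M=K$, and $\sqrt{nK}=n\delta$. All the inequalities below hold whp.

\medskip
\emph{Step 1: the lower bound.} Let $\beta\in(0,1)$ be a constant, chosen at the end of this step. The constants in this step do not depend on $\beta$. Take $f$ from Lemma 4(ii) with $M=K$, and $f_0$ from Proposition 2(c). Set
\[
D=\beta h+e,\qquad e=\beta^2\frac\delta h\,f-a_0f_0,\qquad a_0=\Big\langle F_1^*,\ \beta h+\beta^2\frac\delta h\,f\Big\rangle .
\]
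Then $\langle F_1^*,D\rangle=0$. We have $\|f\|\le Ch/\eps$, $\|f_0\|\le C$ and $|f_0|_K\le C\eps/h$. By \eqref{scales} and \eqref{gn}, for large $n$,
\begin{equation}\label{D}
|a_0|+\|D\|\le C\beta^2\rho,\qquad |e|_K\le C\delta/h=o(h),\qquad \|e\|_\infty=o(h).
\end{equation}

Let $(q_i,\xi_i)_{i\le m}$ be the weights and nodes of the Gauss--Hermite rule. In $g^*$, replace the first expert by $m$ experts with weights $\pi_1^*q_i$, common variance $v_1^*-\beta^2h^2$, and regression functions
\[
F_1^*+\xi_iD-\alpha(F_1^*-F_1^0).
\]
By Proposition 2(d), these functions have norm at most $R$ for some $0\le\alpha\le C\beta^4\rho^2$. By (A1) and (A3), the resulting density $g$ is a near element of $\cG_p$.

The rule satisfies $\log\sum_iq_ie^{\xi_iz}=z^2/2+\sum_{k\ge2m}\chi_kz^k$ for some constants $\chi_k$. By \eqref{cum}, $A=W(g)-B^*$ is therefore
\[
A=\beta^3\delta\,[f]_{12}+A'+A'',
\]
where
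\[
A'=\tfrac12[e^2]_{12}+\sum_{k=2m}^{k_0}\chi_k[D^k]_{1k},\qquad A''=-\alpha[F_1^*-F_1^0]_{11}-\beta ha_0[f_0]_{12}.
\]
By \eqref{prod} and \eqref{D}, $|e^2|_K=o(\delta)$ and $|D^k|_K\le C(\beta h)^k$. Since $2m\ge4$, we get $|A'|_K\le C\beta^4\delta$. Lemma 4(i) then gives $|\cL(A')|\le C\beta^4K$.

Next, $|A''|_N\le C(\beta^4\rho^2+h\rho)\eps\le C\beta^4\rho^2\eps$ for large $n$. Proposition 2(a) gives $|\cL(A'')|\le C\beta^4K$.

Finally $|A|_N\le C\beta^3\delta$, because $|\cdot|_N\le|\cdot|_K$. So \eqref{main} applies, and
\[
\Lambda_n(p)\ge(c\beta^3-C\beta^4)K-o_P(1).
\]
A small fixed $\beta$ gives $\Lambda_n(p)\ge cK$.

\medskip
\emph{Step 2: the size of the clusters.} From now on $(\pi_i,F_i,v_i)$ are the parameters of a maximum likelihood estimator in $\cG_p$, and $W$ is its vector. Each cluster has at most $m$ members. Put
\[
\tau=\max_i\|D_i\|,\qquad U=\max_i\|D_i\|_\infty,\qquad V=\max_j\max_{i,i'\in I_j}|v_i-v_{i'}| .
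\]
Write $W=B+\kappa$, where $\kappa_{j0}=\kappa_{j1}=0$ and
\[
\kappa_{j2}=\frac12\sum_{I_j}q_i\big(D_i^2-\|D_i\|_2^2\big),\qquad \kappa_{jk}=W_{jk}\quad(k\ge3).
\]
Then $B\in\cB$, and $\kappa$ is orthogonal to $\cB$ in $L^2(\mu)$. Define $J\ge0$ by
\[
\|\kappa\|_2+\eps\tau=J\delta .
\]

Each $\kappa_{jk}$ is a constant plus a polynomial in the $D_i$ and the differences $v_i-v_{i'}$ within the cluster. Every nonconstant monomial contains some $D_i$ and at least one more factor. By \eqref{prod}, these monomials have norm at most $C(U+V)\tau$. The constant is then at most $\|\kappa\|_2+C(U+V)\tau$ in absolute value. Thus
\begin{equation}\label{kap}
\|\kappa\|\le C\big(\|\kappa\|_2+(U+V)\tau\big),\qquad \|\kappa_{j2}\|\le CU\tau ,
\end{equation}
the second bound being read from the formula for $\kappa_{j2}$.

Apply Lemma 2 to the cluster $I_j$, with $a_i=D_i(x)$ and $b_i=v_i-\sum_{l\in I_j}q_l(v_l+\|D_l\|_2^2)$. The coefficients $\chi_k$ are then the $\kappa_{jk}(x)$. Hence $|D_i(x)|^{2m}+V^m\le C|\kappa(x)|$, and by Jensen's inequality
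\[
\max_i\|D_i\|_2^2+V\le CJ^{1/m}h^2 .
\]
Since $q_i\ge\eta$, the formula for $\kappa_{j2}$ gives
\begin{equation}\label{U}
U^2\le C\max_i\|D_i\|_2^2+C\max_j\|\kappa_{j2}\|_\infty .
\end{equation}
By \eqref{gn}, \eqref{kap} and \eqref{scales},
\begin{equation}\label{sup}
\|\kappa_{j2}\|_\infty\le CJ\delta\,(U/\eps)^{1/(2s)}=CJ\,\delta\sqrt K\,(U/h)^{1/(2s)} .
\end{equation}
As $\delta\sqrt K=o(h^2)$, we obtain $(U/h)^2\le CJ^{1/m}+CJ(U/h)^{1/(2s)}$. It follows that
\begin{equation}\label{theta}
\frac{U+V}h\le C(1+J^\theta),\qquad \theta=\frac{2s}{4s-1}\in\Big(\frac12,1\Big).
\end{equation}

\medskip
\emph{Step 3: the upper bound.} Averaging the experts of a cluster reduces the norm:
\[
\|\bar F_j\|^2=\sum_{I_j}q_i\|F_i\|^2-\sum_{I_j}q_i\|D_i\|^2\le R^2-\sum_{I_j}q_i\|D_i\|^2 .
\]
Proposition 2(b) therefore gives
\[
\cL(B-B^*)=\sum_j\lambda_j\big(\|\bar F_j\|^2-R^2-\|\bar F_j-F_j^*\|^2\big)\le-cN\Big(\tau^2+\sum_j\|\bar F_j-F_j^*\|^2\Big).
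\]
Let $A=W-B^*$. By orthogonality $\|\kappa\|_2\le\|A\|_2$, and by \eqref{kap}
\[
n|A|_N^2\le Cn\|A\|_2^2+CN\Big(\tau^2+\sum_j\|\bar F_j-F_j^*\|^2\Big).
\]
Proposition 1(c) allows us to use \eqref{main}. Its term $o_P(n)|A|_N^2$ is absorbed by the negative terms, which leaves
\[
\Lambda_n(p)\le\cL(\kappa)-cKJ^2+o_P(1).
\]
Fix $\beta\in(0,1]$. By \eqref{kap} and $K^s=h/\eps$,
\[
|\kappa|_{\beta K}\le CJ\delta\Big(1+\beta^{-s}\,\frac{U+V}h\Big).
\]
Lemma 4(i) with $M=\beta K$ now yields, with constants independent of $\beta$,
\begin{equation}\label{final}
\frac{\Lambda_n(p)}K\le C\sqrt\beta\,J\Big(1+\beta^{-s}\,\frac{U+V}h\Big)-cJ^2+o_P(1).
\end{equation}
Take $\beta=1$ and use \eqref{theta}. The right side is at most $CJ(1+J^\theta)-cJ^2+o_P(1)$. This is bounded above because $\theta<1$, so $\Lambda_n(p)\le CK$.

\medskip
\emph{Step 4: the fitted experts.} Steps 2 and 3 used $m$ only as a bound on the sizes of the clusters. If $m\ge3$ and all clusters had fewer than $m$ members, they would give $\Lambda_n(p)\le Cn^{\gamma_{m-1}}$, contradicting Step 1. So one cluster has $m$ members. For $m=2$ this is automatic.

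Since $\Lambda_n(p)\ge cK$, the case $\beta=1$ of \eqref{final} shows that $J\le C$. Hence $U\le Ch$ and $V\le Ch^2$. With a small fixed $\beta$, \eqref{final} then forces $U\ge ch$. By \eqref{sup}, $\|\kappa_{j2}\|_\infty=o(h^2)$, so \eqref{U} gives
\[
ch\le\max_i\|D_i\|_2\le Ch .
\]
Finally $\|\bar F_j-F_j^0\|_2\le C\eps=o(h)$, and two true regression functions are either equal or at a fixed positive distance. The last claim of the theorem follows.\fin

\section{Gated experts}

With constant weights, an average of experts stays in the ball of radius $R$. An average formed with gates can leave it, and this produces a gain of order $N$.

\head{Proof of Theorem 2}

The upper bound is Proposition 1(c), since $g^0\in\cG_{p_0}$.

For the lower bound let $m=p-p_0+1$. Choose disjoint closed cubes $Q_1,Q_2\subset Q$ and a smooth function $\psi$ equal to $1$ on $Q_1$ and to $0$ on $Q_2$. Put
\[
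q_1=\frac1m+\vartheta\psi,\qquad q_i=\frac1m-\frac{\vartheta\psi}{m-1}\quad(2\le i\le m).
\]
Fix $\vartheta>0$ so small that, whp, $\pi_1^*q_i\ge\eta$ and $\|\pi_1^*q_i\|\le R'$ for all $i$. This is possible by (A3) and \eqref{prod}.

Let $f_1,f_2$ be given by Proposition 2(c) for the two cubes, and put $f=f_1-f_2$. Then
\[
|f|_N\le C\eps,\qquad \langle F_1^*,f\rangle=0,\qquad \langle F_1^*,q_1f\rangle=\vartheta .
\]
Let $\beta>0$ be a small constant. By Proposition 2(d), there is $0\le\alpha\le C\beta^2$ such that $e=\beta f-\alpha(F_1^*-F_1^0)$ satisfies $\|F_1^*+e\|\le R$. Also $|e|_N\le C\beta\eps$.

In $g^*$, replace the first expert by $m$ experts with gates $\pi_1^*q_i$ and variance $v_1^*$. Give the first of them the regression function $F_1^*+e$, and the others $F_1^*$. This defines a near $g\in\cG_p$.

By \eqref{cum}, $A=W(g)-B^*$ equals $[q_1e]_{11}+A'$, where each nonzero coordinate of $A'$ is a polynomial in $q_1$ times a power $e^k$ with $k\ge2$. Thus $|A'|_N\le C\omega\eps$, so $\cL(A')=o(N)$ and $|A|_N\le C\beta\eps$ for large $n$. By Proposition 2(b),
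\[
\cL([q_1e]_{11})=2\lambda_1\langle F_1^*,q_1e\rangle\ge(c\vartheta\beta-C\beta^2)N .
\]
Equation \eqref{main} gives $\Lambda_n(p)\ge(c\vartheta\beta-C\beta^2)N-o_P(N)$. A small fixed $\beta$ completes the proof.\fin

\section{Some examples}

With one lag, $s=1$ bounds the first derivative of each expert in $L^2$, and $s=2$ bounds the second derivative as well. The exponents of $\Lambda_n(p)$ are as follows.

\begin{center}
\begin{tabular}{|c|ccc|c|}
\hline
 & \multicolumn{3}{c|}{constant weights} & gates\\
 & $p=p_0+1$ & $p=p_0+2$ & $p=p_0+3$ & $p>p_0$\\
\hline
$s=1$ & $5/21$ & $3/11$ & $13/45$ & $1/3$\\
$s=2$ & $11/75$ & $19/115$ & $27/155$ & $1/5$\\
\hline
\end{tabular}
\end{center}

Under (A1)--(A3), the Corollary has three consequences.
\begin{itemize}
\item With constant weights, the penalty $\frac12p\log n$ selects $P$ experts whp, even when the series is Gaussian white noise.
\item The penalty $\theta pN$ is of Akaike's type, being proportional to the effective dimension of the experts. With constant weights it is consistent for every $\theta>0$. With gates it is consistent for large $\theta$ and inconsistent for small $\theta$.
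\item Take constant weights, $s=1$, $P=3$ and the penalty $p\,n^{1/4}$. Since $5/21<1/4<3/11$, a series with two regimes is given two experts whp, while a series with one regime is given three.
\end{itemize}

\section{Conclusion and future work}

Under (A1)--(A3), we have found the order of the likelihood ratio, and hence of the minimal penalty, for Gaussian mixtures of perceptrons that are limited only by a Sobolev norm. The results hold for any true number of regimes, any number of clipped lags and any $s>1/2$, with constant weights or with gates.

Several questions remain. We have not shown that $\Lambda_n(p)/n^{\gamma_m}$ converges, so the critical constant of the penalty is unknown. Crossing regimes of equal variance and mixing weights that tend to zero are excluded by our assumptions. The proof uses the Hilbert geometry of the constraint, and an $\ell^1$ bound on the output weights may lead to other exponents. A criterion that also charges for each hidden unit is a different procedure, which is not analysed here.

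\begin{thebibliography}{99}\footnotesize
\bibitem{AY} Aragam B., Yang R. (2023) Uniform consistency in nonparametric mixture models, \emph{Ann. Statist.} 51; arXiv:2108.14003.
\bibitem{BCD} Bahouri H., Chemin J.-Y., Danchin R. (2011) \emph{Fourier Analysis and Nonlinear Partial Differential Equations}, Springer.
\bibitem{CL} Chen J., Li P. (2009) Hypothesis test for normal mixture models: the EM approach, \emph{Ann. Statist.} 37.
\bibitem{CO} Cox D., O'Sullivan F. (1990) Asymptotic analysis of penalized likelihood and related estimators, \emph{Ann. Statist.} 18.
\bibitem{Do} Doukhan P. (1994) \emph{Mixing: Properties and Examples}, Springer.
\bibitem{FZZ} Fan J., Zhang C., Zhang J. (2001) Generalized likelihood ratio statistics and Wilks phenomenon, \emph{Ann. Statist.} 29.
\bibitem{Ga} Gassiat E. (2002) Likelihood ratio inequalities with applications to various mixtures, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38.
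\bibitem{GH} Gassiat E., van Handel R. (2013) Consistent order estimation and minimal penalties, \emph{IEEE Trans. Inform. Theory} 59; arXiv:1002.1280.
\bibitem{HN} Ho N., Nguyen X. (2016) Convergence rates of parameter estimation for some weakly identifiable finite mixtures, \emph{Ann. Statist.} 44.
\bibitem{HSW} Hornik K., Stinchcombe M., White H. (1990) Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks, \emph{Neural Networks} 3.
\bibitem{HLW} Huang M., Li R., Wang S. (2013) Nonparametric mixture of regression models, \emph{J. Amer. Statist. Assoc.} 108.
\bibitem{JJ} Jacobs R., Jordan M., Nowlan S., Hinton G. (1991) Adaptive mixtures of local experts, \emph{Neural Computation} 3.
\bibitem{KMV} Kalai A., Moitra A., Valiant G. (2010) Efficiently learning mixtures of two Gaussians, \emph{Proc. 42nd ACM Symposium on Theory of Computing}.
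\bibitem{Ke} Keribin C. (2000) Consistent estimation of the order of mixture models, \emph{Sankhy\=a A} 62.
\bibitem{KL} Kitamura Y., Laage L. (2018) Nonparametric analysis of finite mixtures, arXiv:1811.02727.
\bibitem{Li} Lindsay B. (1989) Moment matrices: applications in mixtures, \emph{Ann. Statist.} 17.
\bibitem{Me} Mendes E. F. (2026) Consistent order selection under non-identifiability and dependence, arXiv:2609.23220.
\bibitem{OR1} Olteanu M., Rynkiewicz J. (2008) Estimating the number of components in a mixture of multilayer perceptrons, arXiv:0804.0658.
\bibitem{OR2} Olteanu M., Rynkiewicz J. (2011) Asymptotic properties of mixture-of-experts models, \emph{Neurocomputing} 74.
\bibitem{Te} Teicher H. (1963) Identifiability of finite mixtures, \emph{Ann. Math. Statist.} 34.
\bibitem{WY} Wu Y., Yang P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments, \emph{Ann. Statist.} 48.
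\bibitem{ZZ} Zhang Y., Zhang Q. (2026) Solving the Ho--Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts, arXiv:2610.27265.
\end{thebibliography}

\end{document}
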